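# A Short Proof of Optimal Pricing in Machine Learning Model Trading with Binary Delivery and a Fixed Acceptance Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**—A seller of machine learning (ML) models may deliver a worse model than the one ordered, and the buyer can guard against this only by a costly, noisy test. Li, Huang, Yang and Fan derived the seller's optimal prices in this market by backward induction through three stages. We prove their pricing theorem from two inequalities and one explicit equilibrium. The proof covers any number of models and all parameter values, under the two premises on which their formulas rest: an order is filled with the ordered model or the worst one, and the acceptance criterion does not vary with the price. Ties and equilibrium selection are resolved as in their analysis. Examples show that the theorem is false if either premise is dropped. Keeping only the first premise, the same argument gives the corrected optimal prices.

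## I. Introduction

The buyer of an ML model usually cannot judge its quality before paying for it. Li *et al.* [1] study a market in which he may first test the delivered model on his own data. Their main result [1, Theorem 2] says that the seller should offer her most profitable model at an explicit upper-bound price and price every other model out of the market.

Their route to this result has many cases. Five propositions classify the equilibria of the delivery game. A theorem then determines the buyer's order at every price vector, and only afterwards are the prices optimized. The answer, however, involves a single equilibrium at a single price. This suggests our first question.

**Question 1.** *Can the optimal prices be found without solving the later stages of the game?*

They can. The buyer's willingness to verify bounds the price, and the seller's willingness to deliver honestly bounds her payoff. One equilibrium meets both bounds.

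The formulas in [1] involve only the ordered model and the worst model. They also treat the acceptance probabilities as constants when the price is chosen. We call these two premises *binary delivery* and a *fixed criterion*. This leads to our second question.

**Question 2.** *Does the pricing theorem hold without these premises?*

It does not, so we state both as hypotheses. Our contributions are the following.

- *A Short Proof:* Under the two premises, with the tie-breaking and equilibrium selection of [1], we prove the pricing theorem for all parameter values (Theorem 2). Appendix A contains the proof. It needs no classification of equilibria, no formula for the buyer's equilibrium payoff and no differentiation.
- *Necessity of the Premises:* The theorem fails if the buyer chooses his criterion freely (Example 1). It also fails if the seller may deliver intermediate models, even under an exact power-law learning curve (Example 2).
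- *Corrected Prices:* Under binary delivery alone, one extra weight in the price bound yields the optimal prices against a buyer who chooses his criterion (Theorem 3).

## II. Related Work

We discuss work on ML model markets and on costly inspection.

Chen *et al.* [2] and Liu *et al.* [3] designed markets that price trained models. Li *et al.* [1] added deception and verification. The game, the formulas (6), (8) and (9), and the content of Theorems 1 and 2 below are theirs. Their detailed proofs are deferred to an appendix that is absent from the arXiv text available to us, so our comparison is with the derivation in their main text. We know of no other proof. *That derivation solves the game at every price vector, whereas ours constructs a trading equilibrium only at the upper-bound price.*

Bester and Ritzberger [4] studied buyers who can pay to learn quality after seeing a price, and Gertz [5] allowed the information to be imperfect. The idea behind our Proposition 1 is standard in such models: a test is worth no more than the expected gain from a good product, and no more than the expected loss from a bad one. Equilibria in which an inspector and an inspectee keep each other indifferent, with a statistical test chosen as a best response, belong to the theory of inspection games surveyed by Avenhaus *et al.* [6]. *Our contribution is to use these ideas as matching bounds for the pricing problem of [1].*

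Section III sets out the model. Sections IV, V and VI treat Stages 3, 2 and 1. Section VII lets the criterion vary, Section VIII gives the counterexamples, and Section IX concludes. The proofs are in the Appendix.

## III. System Model

### A. Trading Process

There are models $M_1,\dots,M_N$ with qualities $0\le\alpha_1\le\dots\le\alpha_N\le1$, buyer utilities $0\le U_1\le\dots\le U_N$ and seller costs $0<C_1<\dots<C_N$.

- **Stage 1:** The seller posts prices $0\le p_1\le\dots\le p_N$.
- **Stage 2:** The buyer orders a model $M_n$, or leaves, in which case both payoffs are zero.
- **Stage 3:** The seller chooses a model $M_s$ to deliver. Simultaneously, the buyer chooses between accepting it unverified and paying $C_T>0$ to verify it on $T$ samples with a criterion $\theta\in\{0,\dots,T+1\}$.

A verified model is accepted with probability
$$\delta(\theta,s)=\sum_{i=\theta}^{T}\binom Ti\alpha_s^i(1-\alpha_s)^{T-i},\tag{1}$$
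which is nondecreasing in $s$. The criteria $0$ (accept everything) and $T+1$ (reject everything) are called *trivial*. Acceptance gives the buyer $U_s-p_n$ and the seller $p_n-C_s$. Rejection gives both zero. A buyer who verifies pays $C_T$ in either case.

### B. The Two Premises

**(A1) Binary delivery.** An order of $M_n$ is filled with $M_n$ or $M_1$.

**(A2) Fixed criterion.** For each $n\ge2$, an arbitrary criterion $\theta^*(n)$ is fixed independently of the prices. A buyer who verifies an order of $M_n$ uses either this criterion or a trivial one.

In [1, Proposition 2], (A1) is presented as a consequence of power-law learning curves. Example 2 shows that this reduction is not valid in general. As for (A2), the criterion in [1, (13)] depends on the price, but the resulting acceptance probabilities enter the closed-form price, and Algorithm 1 of [1], as constants. Example 1 shows that this difference matters.

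### C. Expected Payoffs

Assume (A1), and fix an order of $M_n$ at price $p$. The seller delivers $M_1$ with probability $x$, where $x=1$ if $n=1$. The buyer verifies with probability $y$ and, as in [1], uses a single criterion $\theta$. Write
$$a=\delta(\theta,n),\qquad b=\delta(\theta,1),\qquad\text{so that } 0\le b\le a\le1.$$

*1) Buyer:* His expected gain from honest delivery and expected loss from deception are
$$G=(1-x)(U_n-p),\qquad L=x(p-U_1).\tag{2}$$
Accepting unverified pays $G-L$. Verifying pays $aG-bL-C_T$.

*2) Seller:* Honest delivery pays $(1-(1-a)y)(p-C_n)$. Put
$$w(p)=a(p-C_n)-b(p-C_1)=(a-b)(p-C_n)-b(C_n-C_1).\tag{3}$$
The payoff of honest delivery minus that of deception is then
$$y\,w(p)-(1-y)(C_n-C_1).\tag{4}$$
Verification is *effective* if $w(p)>0$. Otherwise $M_1$ is a best response to every $y$, and, as in [1, Proposition 4], the seller delivers it.

**Definition 1.** An *equilibrium* of Stage 3 is a triple $(x,y,\theta)$ of mutual best responses with $x=1$ whenever $w(p)\le0$. It is *viable* if the buyer's payoff is nonnegative.

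Every order has an equilibrium with $x=1$. In it, the buyer accepts unverified if $p-U_1\le C_T$ and rejects everything otherwise. There may be further equilibria, so optimality needs a definition.

**Definition 2.** An *outcome* of a price vector consists of an equilibrium for each possible order, together with a best Stage 2 decision for the buyer. A price vector is *optimal* if one of its outcomes maximizes the seller's payoff over all price vectors and all outcomes.

Our upper bounds therefore hold for every selection of equilibria. In Theorem 2 the bound is attained under the selection of [1]: the mixed equilibrium is played, and a buyer who is indifferent about ordering does order.

## IV. Model Delivery and Verification in Stage 3

This section assumes (A1). Only Proposition 3 uses (A2).

If $p\le U_1$, the buyer never gains by rejecting, so he does not verify, and the seller delivers $M_1$. If $p>U_1$ and $x=1$, every action gives the buyer a negative payoff. We record both facts.

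**Observation 1.** *At a price $p\le U_1$, the buyer's equilibrium payoff is $U_1-p$ and the seller's is $p-C_1$. At a price $p>U_1$, a viable equilibrium has $x<1$.*

### A. Upper Bound on the Price

Suppose that
$$4C_T\le(a-b)(U_n-U_1).\tag{5}$$
The equation $(a-b)(U_n-p)(p-U_1)=(U_n-U_1)C_T$ then has the larger root
$$\bar p_n=\frac{U_n+U_1}{2}+\sqrt{\frac{(U_n-U_1)^2}{4}-\frac{(U_n-U_1)C_T}{a-b}}\ \in(U_1,U_n).\tag{6}$$

**Proposition 1.** *If verifying with criterion $\theta$ pays the buyer at least $\max\{0,G-L\}$, then (5) holds and $U_1+C_T<p\le\bar p_n$.*

The proof is in Appendix A. Verification is worth its cost only when both $G$ and $L$ are large, and this keeps the price away from both $U_1$ and $U_n$.

### B. Upper Bound on the Seller Payoff

For $n\ge2$ and $w(p)>0$, define
$$Y(p)=\frac{C_n-C_1}{C_n-C_1+w(p)}\in(0,1),\qquad \Pi_n(p)=\bigl(1-(1-a)Y(p)\bigr)(p-C_n).\tag{7}$$
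By (4), honest delivery is a best response exactly when $y\ge Y(p)$, and the seller is indifferent exactly when $y=Y(p)$. Substituting (3) gives the payoff expression used in [1]:
$$\Pi_n(p)=\frac{(a-b)(p-C_n)(p-C_1)}{(1-b)(p-C_1)-(1-a)(p-C_n)}.\tag{8}$$

**Proposition 2.** *A viable equilibrium at a price $p>U_1$ has $n\ge2$ and $y>0$. Moreover, for every $q\ge p$, we have $w(q)>0$ and the seller's equilibrium payoff is at most $\Pi_n(q)$.*

The proof is in Appendix A. A higher price widens the seller's margin and reduces the verification needed to keep her honest. The two factors of $\Pi_n$ in (7) thus move in the same direction.

### C. An Equilibrium Attaining Both Bounds

Under (A2), evaluate (3)–(8) at $\theta^*(n)$, so that $a$ and $b$ are the quantities $\delta^*_{n,n}$ and $\delta^*_{n,1}$ of [1]. Call $n\ge2$ *eligible* if (5) holds and $w(\bar p_n)>0$.

**Proposition 3.** *Assume (A1) and (A2), and let $n\ge2$ be eligible. At the price $\bar p_n$, the triple*
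$$x=\frac{U_n-\bar p_n}{U_n-U_1},\qquad y=Y(\bar p_n),\qquad\theta=\theta^*(n)$$
*is an equilibrium. It pays the buyer $0$ and the seller $\Pi_n(\bar p_n)$.*

The proof, a direct check, is in Appendix A.

## V. The Optimal Order Decision in Stage 2

The pricing theorem does not depend on this section. We include it to confirm that our game has the trading equilibria and the order rule of [1, Proposition 5 and Theorem 1]. For $U_1<p_n<U_n$ and $w(p_n)>0$, put
$$X_n=\frac{(1-a)(U_n-p_n)+C_T}{(1-b)(p_n-U_1)+(1-a)(U_n-p_n)},\qquad u_n=U_n-p_n-(U_n-U_1)X_n.\tag{9}$$

**Theorem 1.** *Assume (A1) and (A2).*

- *For $n\ge2$ and $p_n>U_1$, a viable equilibrium exists if and only if $p_n<U_n$, $w(p_n)>0$ and $u_n\ge0$. The only viable equilibrium is then $(X_n,Y(p_n),\theta^*(n))$, and it pays the buyer $u_n$.*
- *Suppose these equilibria are played whenever they exist. An optimal decision for the buyer is to take the largest of $0$ (leave), $U_1-p_1$ (order $M_1$) and these values $u_n$ (order $M_n$).*

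The proof is in Appendix B. The term $(U_n-U_1)X_n$ is the payoff reduction $\Delta\pi_n$ of [1].

## VI. The Optimal Pricing Scheme in Stage 1

Declare the index $1$ eligible, with $\bar p_1=U_1$ and $\Pi_1^*=U_1-C_1$. For eligible $n\ge2$, let $\Pi_n^*=\Pi_n(\bar p_n)$. If (5) fails for some $n\ge2$, set $\bar p_n=U_1$. Define
$$\Pi^*=\max\Bigl\{0,\ \max_{m\text{ eligible}}\Pi_m^*\Bigr\},\qquad\qquad \Psi_n:\ \ n\text{ is eligible and }\Pi_n^*=\Pi^*.$$
These are the conditions $\Psi_n$ of [1], with maxima taken over eligible models. We also allow any of several tied models to be chosen.

**Theorem 2 (Main Theorem).** *Assume (A1) and (A2). The seller's optimal payoff is $\Pi^*$.*

- *If $\Psi_n$ holds, every price vector with $p_n=\bar p_n$ and $p_m>\bar p_m$ for all $m\ne n$ is optimal.*
- *If no $\Psi_n$ holds, every price vector with $p_m>\bar p_m$ for all $m$ is optimal.*

The proof is in Appendix A. It also supplies an optimal vector when the listed inequalities conflict with $p_1\le\dots\le p_N$. For eligible $n\ge2$, (6) and (7) give $\Pi_n^*\le\bar p_n-C_n<U_n-C_n$. This recovers the finding of [1] that the seller earns less from such a model than she would under complete information.

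## VII. Model Trading with a Freely Chosen Criterion

We now drop (A2) and let the buyer use any criterion. His best criterion depends on the ratio $G/L$. A lower price can raise this ratio and make him more lenient, which can benefit the seller.

Fix $n\ge2$ and a criterion $\theta$, with acceptance probabilities $a$ and $b$. Let $\lambda$ be the least $t\ge1$ for which $\theta$ maximizes $t\,\delta(\cdot,n)-\delta(\cdot,1)$ over all criteria. Let $\bar p_{n,\theta}$ be the largest $p\in(U_1,U_n)$ with
$$\frac{\lambda}{U_n-p}+\frac1{p-U_1}\le\frac{K}{C_T},\qquad\text{where } K=(1-b)-\lambda(1-a).\tag{10}$$
Call $(n,\theta)$ *eligible* if $\lambda$ and $\bar p_{n,\theta}$ exist and $w(\bar p_{n,\theta})>0$. In that case let $\Pi_{n,\theta}^*=\Pi_n(\bar p_{n,\theta})$, computed with the criterion $\theta$.

**Theorem 3.** *Assume (A1), and let the buyer choose any single criterion. The seller's optimal payoff is the largest of $0$, $U_1-C_1$ and the values $\Pi^*_{n,\theta}$ of the eligible pairs.*

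*If this payoff is positive, it is attained by pricing a maximizing model at $\bar p_{n,\theta}$ (at $U_1$ if it is $M_1$), all lower models at $U_1+C_T$, and all higher models at $U_N+C_T$. Otherwise it is attained by pricing every model at $U_N+C_T$.*

The proof is in Appendix C. For a criterion that maximizes $a-b$, we have $\lambda=1$, and $\bar p_{n,\theta}$ is the price (6). The pairs with $\lambda>1$ are the additional candidates.

## VIII. Numerical Examples

### A. Impact of a Freely Chosen Criterion

**Example 1.** Keep (A1) and drop (A2). Take $N=T=2$, $\alpha=(1/2,3/4)$, $U=(400,1050)$, $C=(100,200)$ and $C_T=3$. The two nontrivial criteria give the following values.

| $\theta$ | $(a,b)$ | $\lambda$ | Price (6) | $\bar p_{2,\theta}$ | $\Pi^*_{2,\theta}$ |
|---|---|---|---|---|---|
| 1 | $(15/16,\,3/4)$ | $4/3$ | $725+\sqrt{95225}\approx1033.6$ | $722+\sqrt{91984}\approx1025.3$ | $\approx796.6$ |
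| 2 | $(9/16,\,1/4)$ | $1$ | $725+\sqrt{99385}\approx1040.3$ | same as (6) | $\approx731.4$ |

Whichever of the two criteria is inserted in the formulas of Theorem 2, $\Psi_2$ holds and the prescribed price exceeds $\bar p_{2,1}$. By the upper bound in Appendix C, a viable equilibrium at that price uses $\theta=2$ and pays the seller less than $732$. The prescribed scheme is therefore not optimal.

A better price can be checked by hand. At $p_2=1000$, take $(x,y,\theta)=(1/25,\,4/7,\,1)$, so that $G=48$ and $L=24$. The buyer gets $24$ without verification, and $21,24,18,-3$ with the criteria $0,1,2,3$. The seller gets $5400/7>771$ from either delivery.

### B. Impact of Intermediate Deliveries

**Example 2.** Drop (A1), so that the seller may mix over all models. Take $N=3$ and $T=1$, which makes (A2) no restriction. Let
$$\alpha=(0.5,\,0.8,\,0.9),\qquad C=(2,5,10),\qquad U=(10,20,135),\qquad C_T=8.$$
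The errors follow the exact power law $1-\alpha_s=1/C_s$. Condition (5) fails for $M_2$, while $\bar p_3=110$, $w(\bar p_3)=36$ and $\Pi_3^*=1080/11>8=\Pi_1^*$. Thus $\Psi_3$ holds, and the scheme of Theorem 2 sets every price above $10$.

Suppose a viable equilibrium exists at a price $p>10$. The buyer must verify with probability $y>0$, since otherwise he receives $M_1$. He uses $\theta=1$, because $\theta=0$ is worse than not verifying and $\theta=2$ pays $-8$. Delivering a model of cost $C$ then pays the seller
$$(1-y/C)(p-C)=p+y-C-yp/C.$$
This is strictly concave in $C$, so $M_1$ and $M_3$ cannot both be best responses. The seller therefore mixes within $\{M_1,M_2\}$ or within $\{M_2,M_3\}$.

Proposition 1 applies to any two models after relabeling. It requires $32\le0.3\cdot10$ for the first pair and $32\le0.1\cdot115$ for the second, and both are false. Hence the prescribed scheme earns $0$, whereas selling $M_1$ at price $10$ earns $8$.

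## IX. Conclusion

Under binary delivery and a fixed criterion, the pricing theorem of [1] follows from one incentive constraint for each player and one equilibrium. Without either premise the theorem can fail. A weighted form of the same argument gives the optimal prices when the buyer chooses a single criterion freely. We have not determined the optimal prices when intermediate models can be delivered.

## Appendix A: Proof of the Main Theorem

### Proof of Proposition 1

By hypothesis,
$$C_T\le aG-bL-\max\{0,G-L\}\le(a-b)\min\{G,L\}.\tag{11}$$
For the second inequality, if $G\le L$ the middle term is $aG-bL\le(a-b)G$. If $G\ge L$ it is $(1-b)L-(1-a)G\le(a-b)L$.

Hence $G,L>0$, so $0<x<1$ and $U_1<p<U_n$. In particular, $C_T\le L<p-U_1$. By (2) and (11),
$$(U_n-p)(p-U_1)=(p-U_1)G+(U_n-p)L\ge\frac{(U_n-U_1)C_T}{a-b}.$$
The left side is at most $(U_n-U_1)^2/4$, which gives (5). The inequality also places $p$ between the two roots of the equation defining (6), so $p\le\bar p_n$. ∎

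### Proof of Proposition 2

By Observation 1, $x<1$. Hence $n\ge2$, $w(p)>0$, and honest delivery is a best response, so $y\ge Y(p)>0$. By (3), $w(p)>0$ implies that $p>C_n$ and that $w$ is increasing. For $q\ge p$ we therefore have $w(q)>0$ and $y\ge Y(q)$. The seller's payoff is that of honest delivery, and
$$(1-(1-a)y)(p-C_n)\le\bigl(1-(1-a)Y(q)\bigr)(q-C_n)=\Pi_n(q).\qquad∎$$

### Proof of Proposition 3

The stated $x$ gives
$$G=L=\frac{(U_n-\bar p_n)(\bar p_n-U_1)}{U_n-U_1}=\frac{C_T}{a-b}.$$
The buyer thus gets $0$ without verification, $0$ with the criterion $\theta^*(n)$, and $-C_T$ with a trivial criterion. Since $y=Y(\bar p_n)$, both deliveries pay the seller $\Pi_n(\bar p_n)$. ∎

### Proof of Theorem 2

*Upper bound.* Consider a viable equilibrium for an order of $M_m$. We claim that $p_m\le\bar p_m$ and that the seller earns at most $\Pi^*$.

If $p_m\le U_1$, then $p_m\le\bar p_m$, and she earns at most $\Pi_1^*$ by Observation 1. If $p_m>U_1$, Proposition 2 gives $y>0$ and $w(p_m)>0$. The latter excludes the trivial criteria, so $\theta=\theta^*(m)$. Verifying is then a best response with nonnegative payoff, and Proposition 1 gives (5) and $p_m\le\bar p_m$. Proposition 2 with $q=\bar p_m$ shows that $m$ is eligible and that the seller earns at most $\Pi_m^*$.

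This proves the claim. The buyer orders only when the equilibrium is viable, so no outcome pays the seller more than $\Pi^*$.

*Attainment.* By the claim, ordering a model with $p_m>\bar p_m$ gives the buyer a negative payoff. If $\Psi_n$ holds and $p_n=\bar p_n$, the order of $M_n$ has an equilibrium paying the buyer $0$ and the seller $\Pi^*$. This follows from Proposition 3 for $n\ge2$ and from Observation 1 for $n=1$. Under the stated prices, ordering $M_n$ is thus a best decision. If no $\Psi_n$ holds, then $\Pi^*=0$, and the buyer leaves under the stated prices.

*Ordering of the prices.* If $\Psi_n$ holds, set $p_m=U_1+C_T$ for $m<n$, $p_n=\bar p_n$, and $p_m=U_N+C_T$ for $m>n$. By Propositions 1 and 2, a price above $U_1$ that admits a viable equilibrium lies strictly between $U_1+C_T$ and $U_N$. Hence this vector is nondecreasing and only $M_n$ can be ordered, so it attains $\Pi^*$. If no $\Psi_n$ holds, price every model at $U_N+C_T$. ∎

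## Appendix B: Proof of Theorem 1

Take a viable equilibrium at a price $p=p_n>U_1$. Proposition 2 gives $y>0$ and $w(p)>0$. The proof of Proposition 1 then gives $G,L>0$, $0<x<1$ and $p<U_n$. The seller mixes, so $y=Y(p)\in(0,1)$. The buyer therefore mixes too, and his payoff is $G-L$. His indifference and viability read
$$(1-b)L-(1-a)G=C_T,\qquad G\ge L>0.\tag{12}$$
So far (A2) has not been used. Under (A2), $w(p)>0$ forces $\theta=\theta^*(n)$. Solving the linear equation in (12) gives $x=X_n$, and so $u_n=G-L\ge0$.

Conversely, suppose $U_1<p<U_n$, $w(p)>0$ and $u_n\ge0$. Then $b<1$, so $X_n>0$, and $u_n\ge0$ gives $X_n<1$. At $(X_n,Y(p),\theta^*(n))$ each player is indifferent between the two actions used. The buyer gets $u_n$, while the trivial criteria pay only $u_n-C_T$ and $-C_T$. This triple is therefore a viable equilibrium.

Finally, by Observation 1, an order priced at most $U_1$ pays the buyer $U_1-p_n\le U_1-p_1$, with equality for $n=1$. An order with no viable equilibrium pays him less than zero. The order rule follows. ∎

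## Appendix C: Proof of Theorem 3

The set of $t\ge1$ in the definition of $\lambda$ is closed, so $\lambda$ exists whenever that set is nonempty. The left side of (10) is continuous and tends to infinity at both ends of $(U_1,U_n)$. Hence, if (10) has a solution, then $K>0$ and $\bar p_{n,\theta}$ exists and satisfies (10) with equality.

*Upper bound.* Prices $p\le U_1$ pay the seller at most $U_1-C_1$. In a viable equilibrium $(x,y,\theta)$ at $p>U_1$, (12) holds and $\theta$ maximizes $G\,\delta(\cdot,n)-L\,\delta(\cdot,1)$. Since $G/L\ge1$, the number $\lambda$ exists and $G\ge\lambda L$. Then (12) gives $C_T\le KL$, so $K>0$ and
$$1=\frac G{U_n-p}+\frac L{p-U_1}\ge\frac{C_T}{K}\left(\frac\lambda{U_n-p}+\frac1{p-U_1}\right).$$
Thus $p\le\bar p_{n,\theta}$. Proposition 2 with $q=\bar p_{n,\theta}$ shows that $(n,\theta)$ is eligible and that the seller earns at most $\Pi^*_{n,\theta}$.

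*Attainment.* Let $(n,\theta)$ be eligible. Put $p=\bar p_{n,\theta}$, $x=C_T/(K(p-U_1))$ and $y=Y(p)$. Equality in (10) gives $0<x<1$, $L=C_T/K$ and $G=\lambda L$. So $\theta$ is a best criterion, and (12) holds. The seller is indifferent as well. We obtain a viable equilibrium that pays her $\Pi^*_{n,\theta}$. The value $U_1-C_1$ is attained at $p_1=U_1$ by Observation 1.

As in the last step of Appendix A, the stated price vector is nondecreasing, and no model priced at $U_1+C_T$ or $U_N+C_T$ is ordered. ∎
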